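# Random Inputs to Weight-Tied Gaussian tanh Networks Pass from Order to Finite-Time Chaos at Gain $1+N^{-1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

At zero bias the mean-field Lyapunov exponent of a tanh network has a double root at gain $g=1$. With independent layers this displaces the edge of chaos at width $N$ by order $N^{-1/2}$. We prove that the scale becomes $N^{-1/4}$ when all layers share one Gaussian matrix, as in a discrete-time random recurrent network. For a Gaussian input of variance between $1/N$ and $1$, two statements hold with probability tending to one. If $0\le\log g\le N^{-1/4-\epsilon}$, the trajectory converges to an invariant closed curve that does not depend on the input, and its top Lyapunov exponent is at most zero. If $N^{-1/4+\epsilon}\le\log g=o(1)$, the Jacobian grows, to leading order, at no less than the mean-field rate $(\log g)^2/6$. The second statement is a finite-time one. It holds at a depth slightly above $\sqrt N$, by which the first regime has already locked onto its curve. Both follow from a resolvent bound on the subspace explored by any adaptive sequence of slightly more than $\sqrt N$ matrix–vector products.

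## 1 Introduction

Mean-field theory places the order/chaos transition of a zero-bias tanh network at gain $g=1$, whether the weights are redrawn at each layer or reused. Anonymous (2027) showed why finite width moves it so far. With $\nu=\log g$, the mean-field exponent is $\nu^2/6$ to leading order, a double root. Independent layers of width $N$ lower the exponent by $1/(2N)$, so the crossing moves to $\nu\approx\sqrt{3/N}$.

That argument rests on a Markov chain, which needs independent layers. The networks in which the transition was discovered reuse one matrix (Sompolinsky et al., 1988; Molgedey et al., 1992). At finite size they show regular motion over a range of gains before chaos appears (Doyon et al., 1993). We determine the width of this range, at the level of exponents, for a random input.

Two rates compete. Iterating one matrix selects its leading eigenvalue pair at the rate of the spectral gap, $N^{-1/2+o(1)}$. The nonlinearity scrambles the state at rate $\nu^2$. They balance at $\nu=N^{-1/4}$.

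Standard perturbation theory does not reach this scale. Near the leading eigenvalues the resolvent has norm about $N^{3/4}$, so worst-case bounds fail beyond $\nu\approx N^{-3/4}$. At $\nu=N^{-1/4}$ the origin has about $N^{3/4}$ unstable directions. Finding one stable orbit would not settle the question either, because a random input need not approach it.

Our way around this is that the network only multiplies by its matrix, never by the transpose. We show that about $\sqrt N$ such products cannot find the directions in which the resolvent is large. On the forces that the network produces, the resolvent has size $N^{1/4+o(1)}$.

**Contributions.**

- *Proved:*
  - below the scale $N^{-1/4}$, convergence of a random input to a closed curve and a nonpositive exponent at infinite depth (Theorem 1(i));
  - above it, for $\nu\to0$, growth at least at the mean-field rate up to a depth beyond $\sqrt N$ (Theorem 1(ii));
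  - resolvent bounds for any adaptive algorithm that makes slightly more than $\sqrt N$ forward products (Theorem 2).
- *Not claimed:* a positive exponent at infinite depth, or the behaviour at $\nu=N^{-1/4+o(1)}$ itself.

## 2 Setup and the main theorem

Let $J\in\mathbb R^{N\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries, let $\phi=\tanh$, and consider
$$h_{t+1}=\phi(\sqrt g\,Jh_t),\qquad h_0\sim\mathcal N(0,\sigma^2I),\qquad N^{-1}\le\sigma^2\le1 .$$
The input is independent of $J$. The parameters $g$ and $\sigma$ are deterministic and may depend on $N$. The pre-activations $x_t=\sqrt gJh_t$ obey $x_{t+1}=\Phi(x_t)$, where $\Phi(x)=\sqrt gJ\phi(x)$. Put
$$\chi_t=\tfrac1t\log\|\partial h_t/\partial h_0\|,\qquad \chi^\star=\limsup_{t\to\infty}\chi_t .$$

**Theorem 1 (The displacement exponent is 1/4).** *Fix $\epsilon\in(0,1/25)$, let $\delta>0$ be small enough in terms of $\epsilon$, and put $L=2\lceil N^{1/2+2\delta}\rceil$. The following hold with probability tending to one over $(J,h_0)$.*

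*(i) Suppose $0\le\nu\le N^{-1/4-\epsilon}$. There is a simple closed curve $\mathcal C=\Phi(\mathcal C)$, depending only on $J$ and $g$, with $\operatorname{dist}(x_t,\mathcal C)\to0$. Moreover $\|\partial h_t/\partial h_0\|=O(t^2)$ as $t\to\infty$, so*
$$\chi^\star\le0 .$$
*At depth $L$ already, $\operatorname{dist}(x_L,\mathcal C)\le e^{-(\log N)^2/7}$ and $\|\partial h_L/\partial h_0\|\le N^C$.*

*(ii) Suppose $N^{-1/4+\epsilon}\le\nu=o(1)$. Then*
$$\chi_L\ge(1-o(1))\,\nu^2/6 .$$
*In particular $\|\partial h_L/\partial h_0\|\ge\exp(N^{2\epsilon})$.*

## 3 What forward iteration cannot see

We use the scales
$$\eta=N^{-1/2-\delta},\qquad T=L/2,\qquad m=N^{1/2+3\delta},\qquad \kappa_0=N^{-1/2+13\delta}.$$
The letter $K$ denotes a factor $N^{C\delta}$, with $C$ absolute and allowed to change between lines. Write $R(z)=(z-J)^{-1}$, and let $\mathbf 1_i$ be the coordinate vectors.

**Lemma 1 (The spectral event).** *An event $\Omega$ of probability tending to one has the following properties.*

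*(a) The spectral radius $\rho=1+(1+o(1))\sqrt{\log N/(4N)}$ is attained at a simple pair $\lambda=\rho e^{i\omega}$, $\bar\lambda$, with $\operatorname{Im}\lambda\ge N^{-\delta}$. All other eigenvalues have modulus at most $\rho-4\eta$.*

*(b) $\|J\|\le3$ and $\|J^{-1}\|\le N^3$. If $P$ is the real spectral projection of the pair, then $P[\mathbf 1_1,\mathbf 1_2]$ has least singular value at least $1/N$.*

*(c) $\|R(z)\|_{\rm HS}\le KN^{3/4}$ on*
$$\mathcal D=\{z:\ \rho e^{-\eta}\le|z|\le2,\ \ |z-\lambda|\ge\eta/2,\ \ |z-\bar\lambda|\ge\eta/2\}.$$

Let $\tau=e^{-(\log N)^2}$. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\tau^D)$ for every fixed $D$. It holds *w.o.p. on $\Omega$* if the same bound applies to its failure intersected with $\Omega$.

A *probe* chooses orthonormal queries $e_1,e_2,\dots$ and sees the responses $Je_t$. Each query may depend on earlier responses and on independent randomness. To query an arbitrary vector means to query its component orthogonal to the earlier queries. Let $Q$ be the span of the queries, and put
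$$W=JQ,\qquad V=Q+W,\qquad J_Q=JP_Q,\qquad |v|_*=|v|+N^{1/4}|P_Wv| ,$$
where $P_Q,P_W,P_V$ are orthogonal projections.

**Theorem 2 (Resolvent bounds for probes).** *For small fixed $\delta$ and any probe with at most $m$ queries, the following hold w.o.p. on $\Omega$.*

*(a) If $|z|^2=1+\kappa$ with $\kappa_0\le\kappa\le1$, then*
$$\|(z-J_Q)^{-1}\|\le C/\kappa,\qquad \|(z-J_Q)^{-1}P_W^\perp\|^2\le(1+o(1))/\kappa .$$

*(b) $\|J_Q^k\|\le6$ for $k\le N^{0.3}$.*

*(c) Suppose the probe has at most $m/2$ queries and determines a subspace of $\mathbb C^N$ of bounded dimension. For all $v$ in that subspace and all $z\in\mathcal D$,*
$$|R(z)v|\le KN^{1/4}|v|_* .$$

Part (a) is what a partial isometry would satisfy. It does not follow from a norm bound, because $\|J_Q\|$ can exceed $1$ by about $N^{-1/4}$, far more than $\kappa_0$.

## 4 The double root sets the exponent

With $\xi$ standard normal, write
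$$q(x)=|x|^2/N,\qquad a(q)=\mathbb E\,\phi'(\sqrt q\,\xi),\qquad \phi(x)=a(q(x))\,\big(x+f(x)\big). \tag{1}$$
The scalar $a$ only rescales the state. The direction of the state follows the linear dynamics, forced by $f$.

*Proof sketch of Theorem 1 (Appendix B).*

1. A trajectory is a probe. Its force has relative size about $q\approx\nu/2$ and is nearly orthogonal to $W$ (Lemma 3).
2. Below the threshold, Theorem 2(c) bounds the gain of the loop from state to force to state by a negative power of $N$. The difference of two trajectories is then controlled by one complex coordinate (Proposition 1).
3. A fine net of trajectories extends this control to a trapping neighbourhood of a closed curve, and hence to infinite depth.
4. Above the threshold, remove the common scalar gain. The squared state norm then grows at rate at most $\nu^2/6$, by Theorem 2(a), and the squared tangent norm at rate at least $\nu^2/2$. The difference $\nu^2/3$ is the double root of Anonymous (2027, Theorem 2).

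## 5 Discussion and limitations

**Why tying matters.** Tied and untied networks have the same mean-field exponent. Their finite-size rates differ, $N^{-1/2}$ against $N^{-1}$, and the double root takes the square root of each. In the regime of Theorem 1(i), neither mean field nor the number of unstable directions at the origin predicts what a random input does.

**Related work.** The closest results are the finite-width shifts for independent layers of Anonymous (2027) and Caesar (2026). For recurrent networks, Doyon et al. (1993) observed the quasi-periodic route to chaos, and Wainrib & García del Molino (2013) studied finite-size complexity near criticality. Kadmon & Sompolinsky (2015) and Clark (2026) work at infinite size. Moynot & Samuelides (2002) prove the mean-field limit at fixed depth.

The proofs borrow several ideas. Gaussian conditioning on past queries is as in Bolthausen (2014). Planting a hidden vector to limit what queries reveal is the method of Simchowitz et al. (2018), and the limits of one-sided access are studied by Dereziński et al. (2026) and Halikias et al. (2026). Cone arguments and resolvent criteria for inertial manifolds go back to Mallet-Paret & Sell (1988) and Miklavčič (1991). The tail bound behind Lemma 1(c) has a complex analogue in Cipolloni et al. (2023, Proposition 2.7).

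**Limitations.** Theorem 1(ii) is a lower bound at depth $L$ and does not exclude a later collapse. Theorem 1(i) concerns a random input and does not exclude other attractors with small basins. We treat discrete time, Gaussian weights, tanh and zero bias. We obtain the exponent of the threshold but no constant or logarithmic factor. No simulations were run.

## A Roadmap and notation

| result | proof | uses |
|---|---|---|
| Lemma 2 (planting) | B.1 | none |
| Lemma 1 | B.2 | Lemma 2; Rider & Sinclair (2014) |
| Theorem 2 | B.3 | Lemmas 1, 2 |
| Lemma 3 (the nonlinearity) | B.4 | none |
| Theorem 1(ii) | B.5 | Theorem 2(a), Lemma 3 |
| Proposition 1 (squeezing) | B.6 | Theorem 2(b, c), Lemma 3 |
| Theorem 1(i) | B.7 | Proposition 1 |

Three more scales are used:
$$\varpi=N^{-1/4+2\delta},\qquad\theta=\varpi^2,\qquad p=N^{-1/2+12\delta}.$$
Throughout, $N$ is large. We write $|\cdot|$ for the Euclidean norm, including for $N\times2$ matrices, and $\|\cdot\|$ for the operator norm.

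By rotation invariance, the responses $\xi_t=Je_t$ of a probe are i.i.d. $\mathcal N(0,I/N)$. Given everything the probe has seen, $J$ restricted to $Q^\perp$ is a fresh Gaussian matrix. We use both facts freely.

## B Proofs

### B.1 Planting a left vector

Fix $z$ with $|z|^2=1+\kappa\in[1,9]$. Identify $y\in\mathbb C^N$ with a real $N\times2$ matrix $Y$. Multiplication by $\bar z$ becomes $Y\mapsto YZ$, where $Z$ is $|z|$ times a rotation.

Let $\zeta$ be an independent $N\times 2$ matrix of i.i.d. $\mathcal N(0,1/N)$ entries. Set $y=R(z)^*\zeta$, so that $YZ-J^\top Y=\zeta$. The law of $(J,Y)$ is $|z|^{-2N}|\det(z-J)|^2\mu$, where
$$\mu(dJ,dY)=\Big(\frac N{2\pi}\Big)^N|z|^{2N}e^{-\frac N2|YZ-J^\top Y|^2}\,\mathbb P(dJ)\,dY .$$
Write $Y=U\Gamma^{1/2}$ with $U^\top U=I$, and let $\gamma_1\ge\gamma_2$ be the eigenvalues of $\Gamma$. Put
$$B=(I+\Gamma)^{-1/2}Z^\top\Gamma Z(I+\Gamma)^{-1/2},\qquad \mathcal I=\operatorname{tr}B-2-\log\det B .$$
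Call $\Gamma$ *admissible* if $\|B-I\|\le\theta$.

**Lemma 2.** *The $\Gamma$-marginal of $\mu$ satisfies*
$$\mu(d\Gamma)\le CN^{3/2}(\det\Gamma)^{-3/2}e^{-N\mathcal I/2}\,d\Gamma. \tag{2}$$
*An admissible $\Gamma$ has $|1/\gamma_i-\kappa|\le C\theta$. Suppose an event $\mathcal B$ has $\mu(\mathcal B\mid\Gamma)\le e^{-N^{2\delta}}$ for all admissible $\Gamma$. Then w.o.p., if $\gamma_1\le N^{20}$, the matrix $\Gamma$ is admissible and $\mathcal B$ fails.*

*Proof.* Under $\mathbb P$, the rows of $J^\top Y$ are i.i.d. $\mathcal N(0,\Gamma/N)$ for fixed $Y$. Integrating the exponential over $J$ therefore gives $\det(I+\Gamma)^{-N/2}e^{-N\operatorname{tr}B/2}$.

With $dU$ the uniform probability measure on frames, $dY=c_N(\det\Gamma)^{(N-3)/2}d\Gamma\,dU$. Stirling's formula for the Wishart constant gives $(N/2\pi)^Nc_N\le CN^{3/2}e^N$. Since $\det B=|z|^4\det\Gamma/\det(I+\Gamma)$, (2) follows.

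Admissibility says that $Z^\top\Gamma Z$ lies between $(1\pm\theta)(I+\Gamma)$. Comparing ordered eigenvalues gives $|(1+\kappa)\gamma_i-(1+\gamma_i)|\le\theta(1+\gamma_i)$, and hence the second claim.

Since $\det\Gamma\ge\det B/81$, the density in (2) is at most $CN^{3/2}$. Off the admissible set it is at most $CN^{3/2}e^{-cN\theta^2}$. Orthogonality of principal minors gives
$$\mathbb E|\det(z-J)|^2=\sum_k\binom Nk\frac{k!}{N^k}|z|^{2(N-k)}\le(N+1)|z|^{2N}.$$
So outside an event of probability $(N+1)e^{-N^\delta}$, the law of $(J,Y)$ is at most $e^{N^\delta}\mu$. The set $\{\gamma_1\le N^{20}\}$ has polynomial volume and $N\theta^2=N^{8\delta}$, which proves the last claim. ∎

### B.2 Lemma 1: the spectral event

Put $\gamma_N=\log(N/(2\pi\log^2N))$. Rider & Sinclair (2014, Theorems 1.1–1.3 and Corollary 1.4) prove two facts. Over the eigenvalues $\lambda_j$ in the upper half-plane, the points
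$$\Big(\sqrt{4\gamma_N}\,\big(\sqrt N|\lambda_j|-\sqrt N-\sqrt{\gamma_N/4}\big),\ \arg\lambda_j\Big)$$
converge, together with their largest first coordinate, to a Poisson process of intensity $e^{-r}/2\pi$ on $\mathbb R\times(0,\pi)$. The real eigenvalues have modulus at most $1+O_{\mathbb P}(N^{-1/2})$. These give (a).

For (b), the bound on $\|J\|$ is standard. The nonzero singular values of $P$ are at least $1$, so the claim on $P$ follows from rotation invariance. For every $z$, the distance of a column of $z-J$ from the span of the others dominates the modulus of a real Gaussian of variance at least $1/(2N)$. Hence
$$\mathbb P(\|R(z)\|_{\rm HS}>s)\le CN^2/s, \tag{3}$$
which bounds $J^{-1}$.

For (c), let $\kappa\ge\kappa_1:=\sqrt{(1-\delta)\log N/N}$, and let $M=N^{1/2+A_0\delta}$ with $A_0$ a large absolute constant. We bound $\mathbb P(\gamma_1\ge M)$. By (3) and Lemma 2 we may assume that $\Gamma$ is admissible, at a cost $O(N^{-5})$.

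*Step 1: the shape of $\Gamma$.* If $\gamma_1\ge M$, Lemma 2 forces $\kappa\le C\theta$ and $1/\gamma_2\le C\theta$. The matrix $\Gamma^{-1/2}Z^\top\Gamma Z\Gamma^{-1/2}$ then has eigenvalues $1+O(\theta)$ and determinant $|z|^4$. Its trace therefore exceeds $2|z|^2$ by $O(\theta^2)$. With $b=|\operatorname{Im}z|$ and $h=b+\theta$, this reads
$$b^2\frac{(\gamma_1-\gamma_2)^2}{\gamma_1\gamma_2}\le C\theta^2,\qquad\text{and so}\qquad b^2\frac{\gamma_1}{\gamma_2}\le Ch^2. \tag{4}$$

*Step 2: the determinant.* Multiply $y$ by a phase so that $\Gamma$ is diagonal. Under $\mu(\cdot\mid Y)$,
$$J^\top U=U\Gamma^{1/2}Z\Gamma^{1/2}(I+\Gamma)^{-1}+\mathcal G(I+\Gamma)^{-1/2},$$
where $\mathcal G$ has i.i.d. $\mathcal N(0,1/N)$ entries. On $U^\perp$, $J^\top$ is an independent Gaussian matrix with its original law.

Write $A=(\bar z-J^\top)U$ in an orthonormal basis beginning with $U$. Expand $\det(\bar z-J^\top)$ in the orthogonal monomials of its last $N-2$ columns. Its second moment given $A$ is a weighted sum of the squared $2\times2$ minors of $A$. A minor with $j$ rows outside the first two has weight
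$$\sum_k\binom{N-2-j}{k-j}\frac{k!}{N^k}|z|^{2(N-2-k)}\le C|z|^{2N}N^{(1-j)/2}.$$

The two columns of $A$ are independent. By (4), their top $2$-blocks have mean square at most $Ch^2\gamma_2/\gamma_1$ and $Ch^2$. Their lower blocks have mean square at most $1/\gamma_1$ and $1/\gamma_2$. The mean of the top $2\times2$ block has determinant $O(b/\gamma_2+1/(\gamma_1\gamma_2))$.

So for $j=0,1,2$ the squared minors have total mean at most $C\theta^{1-j}h^2/\gamma_1$. Therefore
$$|z|^{-2N}\,\mathbb E_\mu\big[|\det(z-J)|^2\mid Y\big]\le Kh^2/\gamma_1 .$$

*Step 3: integration over $\Gamma$.* Put $s=\sqrt{\gamma_1/\gamma_2}+\sqrt{\gamma_2/\gamma_1}$. In these coordinates $(\det\Gamma)^{-3/2}d\Gamma$ becomes $C\,ds\,d\gamma_1/\gamma_1$. By (4) and $1/\gamma_2\le C\theta$, we have $0\le s-2\le C\sqrt{\theta\gamma_1}\,\theta^2/h^2$. With (2),
$$\mathbb P(\Gamma\text{ admissible},\ \gamma_1\ge M)\le KN^{-A_0\delta/2}\sup e^{-N\mathcal I/2}.$$
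The supremum is over these $\Gamma$, and $K$ does not depend on $A_0$.

The top eigenvalue of $B$ is at least $(1+\kappa)\gamma_1/(1+\gamma_1)$. So $\mathcal I\ge(1-o(1))\kappa^2/2$, and the supremum is at most $KN^{-1/4}$.

If $b\ge N^{-0.4}$, then (4) gives $\gamma_2\ge\gamma_1/2$. In that case $\log\det B\ge(2-o(1))\kappa$, so $\mathcal I\ge(1-o(1))\kappa^2$ and the supremum is at most $KN^{-1/2}$.

*Step 4: uniformity in $z$.* Given $J$, we have $\operatorname{tr}\Gamma\ge\|R\|_{\rm HS}^2/N$ with probability at least $c$. Integrate Step 3 over the annulus $\kappa_1\le\kappa\le C\theta$, and use (3) for the far tail:
$$\mathbb E\int_{1+\kappa_1\le|z|^2\le9}\log_+\frac{\|R(z)\|^2_{\rm HS}}{2NM}\,d^2z\le KN^{-1-A_0\delta/2}.$$
For large $A_0$ this is $o(\eta^2)$. On the event (a), the disc of radius $\eta/4$ about any point of $\mathcal D$ lies in the domain of integration and contains no eigenvalue. The integrand is subharmonic there. Markov's inequality and the mean value inequality give (c). ∎

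### B.3 Theorem 2: resolvent bounds for probes

Fix $z$ and an admissible $\Gamma$, and run the probe under $\mu(\cdot\mid\Gamma)$.

*Step 1: the posterior.* At any time, let $\pi$ be the conditional law of $U$ given what the probe has seen. Integrating out $J$ on $Q^\perp$ shows that $\pi$ has density proportional to
$$\exp\Big(-\tfrac N2|P_QYZ-J_Q^\top Y|^2-\tfrac N2\operatorname{tr}(U^\top P_Q^\perp UB')\Big).$$
Here $B'=\Gamma^{1/2}Z(I+\Gamma)^{-1}Z^\top\Gamma^{1/2}$ has the same spectrum as $B$.

This density depends only on $X=P_VU$. Under the uniform law, $X$ has density proportional to $\det(I-X^\top X)^{(N-d-3)/2}$, where $d=\dim V$. So under $\pi$ it has density proportional to $e^{-NH/2}$, with
$$H(X)=\mathcal E(X)+H_1(X)+\operatorname{tr}\psi(X^\top X).$$
The three terms are as follows.

- $\mathcal E(X)=|P_QX\Gamma^{1/2}Z-J_Q^\top X\Gamma^{1/2}|^2+|P_Q^\perp X|^2$.
- $H_1$ is a quadratic form with $|H_1(X)|\le2\theta|X|^2$.
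- $\psi(s)=(1-\frac{d+3}N)(-\log(1-s)-s)$, read as $+\infty$ for $s\ge1$. It satisfies $\psi(s)\ge s^2/3$, and $\psi(s)\le s^2$ for $s\le1/2$.

*Step 2: the planted frame stays hidden.* Define
$$\tilde H=\mathcal E+H_1+2\theta|X|^2+\operatorname{tr}\tilde\psi(X^\top X),\qquad\tilde\psi(s)=(\psi(s)-2\theta s)_+ .$$
Then $H\le\tilde H\le H+6\theta^2$. So the law of $X$ is at most $e^{3N\theta^2}\tilde\pi$, where $\tilde\pi\propto e^{-N\tilde H/2}$. Since $\tilde\psi$ is convex and nondecreasing, $\tilde H-|P_Q^\perp X|^2$ is convex and even.

Let $e\perp Q$ be the next query and $X_j$ a column of $X$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So under $\tilde\pi$ the variable $\langle X_j,e\rangle$, unless it vanishes identically, has density $e^{-Ns^2/2}$ times an even log-concave function. Its tails are at most those of $\mathcal N(0,1/N)$, and
$$\pi(|\langle X_j,e\rangle|>3\theta)\le2e^{-N\theta^2}.$$
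The columns of $U-X$ are rotation invariant in $V^\perp$ and have norm at most $1$, so they obey the same bound. Thus $|U^\top e|^2\le72\theta^2$ outside probability $8e^{-N\theta^2}$.

Extend the probe by querying the rest of $V$, and sum over its at most $2m$ queries. Since $144m\theta^2\le p$, the original probe satisfies
$$\mu(|P_VU|^2>p\mid\Gamma)\le e^{-N\theta^2/2}. \tag{5}$$

Lemma 2 turns (5) into $|P_VR(z)^*\zeta|^2\le p|R(z)^*\zeta|^2$, w.o.p. on the event $\|R(z)\|\le N$. Given $J$ and the probe, each of the bounds
$$|R^*\zeta|^2\le C\|R\|_{\rm HS}^2/N,\qquad |P_VR^*\zeta|^2\ge c\|RP_V\|^2/N$$
has probability at least $0.9$. Fubini's theorem, Lemma 1(c) and a polynomial net in $z$ now give, w.o.p. on $\Omega$,
$$\|R(z)P_V\|\le KN^{1/2}\qquad(z\in\mathcal D). \tag{6}$$

*Step 3: $J_Q$ is nearly isometric along the planted frame.* Let
$$\Sigma=(J_QJ_Q^\top)^2-J_QJ_Q^\top,\qquad \mathcal S(X)=\operatorname{tr}X^\top\Sigma X .$$
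Condition on $Y$ and on all of $U^\top J$. The vectors $\xi_t^\perp=(I-UU^\top)Je_t$ are still i.i.d. Gaussian. For a column $u$ of $U$, the coefficient $b_t=\langle u,Je_t\rangle$ is now known *before* $\xi_t^\perp$ is revealed.

Hence $\sum_tb_t\xi_t^\perp$ can be realized as a Brownian motion $\mathcal W$ in $U^\perp$, with variance $1/N$ per coordinate and unit time, evaluated at time $\sum_tb_t^2=|J_Q^\top u|^2$. Also
$$|J_QJ_Q^\top u|^2=\Big|\sum_tb_t\xi_t^\perp\Big|^2+|U^\top J_QJ_Q^\top u|^2 .$$

Consider the event $\{|X|^2\le4p,\ \|J_Q\|\le2\}$. There the time is at most $16p$, the last term is at most $Cp^2$, and $|\mathcal S|\le Cp$. For $N^{-1/2}\le r\le1$, Doob's inequality bounds $\sup_{s\le16p}\big||\mathcal W_s|^2-s\big|$ by $Cpr$ outside probability $2e^{-Nr^2}$. So for $\alpha\ge1$,
$$\mathbb E_\mu\big[e^{N\alpha|\mathcal S(X)|};\ |X|^2\le4p,\ \|J_Q\|\le2\ \big|\ Y\big]\le e^{CN\alpha^2p^2}.$$

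Now let $\kappa\in[\kappa_0,1]$ and $\alpha=\sqrt{\kappa/p}$. Under $\mathbb P$, $\|J_Q\|\le2$ w.o.p. Apply Markov's inequality, (5) and Lemma 2. W.o.p. on $\Omega$, there is an admissible $\Gamma$ whose posterior satisfies
$$\pi(|X|^2\le p)\ge\tfrac12,\qquad\pi\big[e^{N\alpha|\mathcal S|};\,|X|^2\le4p\big]\le e^{CN\alpha^2p^2}. \tag{7}$$

*Step 4: from the planted frame to every vector.* Put $\mathcal Z(r)=\pi[e^{N\alpha\mathcal S};|X|^2\le r]$. By (7) and Cauchy–Schwarz, $\mathcal Z(4p)\le e^{CN\alpha^2p^2}\mathcal Z(p)$.

Take $w$ with columns in $V$ and $|w|^2=p$. Shift the ball $\{|X|^2\le p\}$ by $w$ and by $-w$, and bound the arithmetic mean of the two integrands below by their geometric mean. The parallelogram law gives
$$\mathcal Z(4p)\ge\exp\big(N\alpha\mathcal S(w)-\tfrac N2\mathcal E(w)-CNp^2\big)\,\mathcal Z(p).$$
By homogeneity, every $w$ with columns in $V$ therefore satisfies
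$$\mathcal S(w)\le\mathcal E(w)/\alpha+C\alpha p|w|^2 .$$

Let $y$ lie in the complexification of $V$. Apply this to the real forms of $y$ and $iy$, each multiplied on the right by $\Gamma^{-1/2}$, and add. For any real symmetric $A$, the two values of $\operatorname{tr}w^\top Aw$ sum to $(\operatorname{tr}\Gamma^{-1})\,y^*Ay$. By Lemma 2, $\operatorname{tr}\Gamma^{-1}\ge\kappa$. Also $\Sigma\succeq J_QJ_Q^\top-P_W$, because $s^2-s\ge s-1$.

With $\vartheta=C\sqrt{p/\kappa}=o(1)$ we obtain
$$|J_Q^\top y|^2-|P_Wy|^2\le\vartheta\Big(\frac{\mathcal A(y)}\kappa+\kappa|y|^2\Big),\qquad \mathcal A(y)=|\bar zP_Qy-J_Q^\top y|^2+\kappa|P_Q^\perp y|^2 . \tag{8}$$
Adding a component orthogonal to $V$ only increases the right side, so (8) holds on all of $\mathbb C^N$. A polynomial net makes it uniform in $z$.

*Step 5: part (a).* Write $y_1=P_Qy$ and $y_2=J_Q^\top y$. We have
$$|z|^2|y_1|^2\le(1+\kappa/2)|y_2|^2+(1+2/\kappa)\mathcal A,\qquad |y_1|^2\ge|y|^2-\mathcal A/\kappa .$$
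Together with (8), these give $\kappa^2|y|^2\le C\mathcal A$.

Next, the identity
$$|\bar zy_1-y_2|^2=|y_1-zy_2|^2+\kappa(|y_1|^2-|y_2|^2)$$
gives $\mathcal A\ge\kappa(|y|^2-|y_2|^2)$. By (8) again, $\kappa|P_W^\perp y|^2\le(1+C\vartheta)\mathcal A$. Since $\mathcal A\le|(z-J_Q)^*y|^2$, part (a) follows.

*Step 6: part (b).* Take $\kappa=N^{-0.15}$, so that $\vartheta\le\kappa$. By (8),
$$2\operatorname{Re}\langle\bar zy,J_Q^\top y\rangle=|z|^2|y_1|^2+|y_2|^2-|\bar zy_1-y_2|^2\le(|z|^2+1+\kappa^2)|y|^2 .$$
This holds for every argument of $z$. So the numerical radius $r(J_Q)$ is at most $1+\kappa^2$. Berger's power inequality $r(A^k)\le r(A)^k$ (Pearcy, 1966) and the bound $\|A\|\le2r(A)$ give (b).

*Step 7: part (c).* Since $\|R\|\le N$ on $\mathcal D$, a polynomial net reduces the claim to one vector $v$. Extend the probe by querying the real and imaginary parts of $J^kv$ for $k<T$, and mark the new spaces with primes. The new responses are independent of $v$, so w.o.p.
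$$|P_{W'}v|\le C|P_Wv|+C\varpi|v| .$$

It suffices to treat $|z|^2\le1+\kappa_0$ with $z_+=\sqrt{1+\kappa_0}\,z/|z|$, and larger $|z|$ with $z_+=z$. Put
$$w=\sum_{k<T}z_+^{-k-1}J^kv\in Q' .$$
Then $(z_+-J_{Q'})w=(z_+-J)w=v-z_+^{-T}J^Tv$. Cauchy's formula on the circle of radius $\rho+\eta$ bounds the last term by $\tau|v|$.

Part (a) now gives $|w|\le KN^{1/4}|v|_*$. (If $|z_+|^2>2$, use $\|J_{Q'}\|\le1+o(1)$ instead.) Finally,
$$R(z)v=w+(z_+-z)R(z)w+O(N\tau|v|).$$
Since $|z_+-z|\le\kappa_0$, (6) for the extended probe completes the proof. ∎

### B.4 The nonlinearity on the explored subspace

Let $P_S$ project onto a set $S$ of coordinates. Put $k_*=\lceil N^{\epsilon/8}\rceil$ and $n_*=N^{1/4-0.45\epsilon}$.

**Lemma 3.** *For a probe with at most $m$ queries, the following hold w.o.p.*

*(a) The singular values of $J$ on $Q$ are within $\varpi$ of $1$, and $\|P_SP_W\|\le\varpi$ whenever $|S|\le N^{1/4}$.*

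*(b) For all $x\in W$ with $q=q(x)\le5$, writing $e=q\varpi+\varpi^2$,*
$$|\phi(x)|^2=(1+O(\varpi))N\,\mathbb E\phi(\sqrt q\xi)^2,\qquad|P_Wf(x)|\le Ce|x|,$$
$$|f(x)|^2=\big(\tfrac23q^2+O(q^3+e)\big)|x|^2,\qquad\tfrac1N\sum_i\phi'(x_i)^2=a(q)^2\big(1+2q^2+O(q^3+e)\big).$$

*(c) Let $x$ be as in (b) and $v\in W$. Take $\beta=1$, or take $\beta=N^{-\epsilon/4}$ and assume $q\le N^{-1/4}$. Then $Df(x)v=v'+v''$, where*
$$|v'|+\varpi^{-1}|P_Wv'|\le C(q+\beta^2\varpi)|v|,\qquad|v_i''|\le C|v_i|\,1\{|\phi(x_i)|>\beta\}.$$
*In particular $v''=0$ when $\beta=1$.*

*(d) For all $v\in Q$ and all sets $S_1,\dots,S_{k_*}$ of size at most $n_*$,*
$$\sum_{k=1}^{k_*}|P_{S_k}J^kv|^2\le\varpi^2|v|^2 .$$

*Proof.* Part (a) consists of the standard singular value bounds for the Gaussian matrix $\Xi=[\xi_t]$ and its row submatrices, with a union bound over $S$.

*A uniform law of large numbers.* Let $\psi:\mathbb R\to[0,b]$ be even and Lipschitz, with $N^{-1}\le b\le1$, $\psi(0)=0$ and $|\psi'(s)|\le C|s|$. Put $\bar\psi(q)=\mathbb E\psi(\sqrt q\xi)$. We claim that, uniformly in $x$,
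$$\Big\|P_W\operatorname{diag}(\psi(x))P_W-\bar\psi P_W-\tfrac2N\bar\psi'xx^\top\Big\|+\Big|\tfrac1N\sum_i\psi(x_i)-\bar\psi\Big|\le C(q\varpi+b\varpi^2). \tag{9}$$

To see this, write $x=\Xi c$, $v=\Xi c'$ and $w=\Xi c''$, with fixed coefficients and $|c'|=|c''|=1$. The terms $N\psi(x_i)v_iw_i$ are i.i.d., with $k$-th absolute moments at most $Cq^2(Cb)^{k-2}k!$ for $k\ge2$. Gaussian integration by parts gives their mean. It is the expression in (9), with the inner products of $x,v,w$ replaced by those of their coefficients.

That replacement costs $O(q\varpi)$ by (a). Bernstein's inequality on a net of size $N^{Cm}$ bounds the first term of (9). The second is treated in the same way.

*Part (b).* Apply (9) to $1-\phi(s)/s$, to $1-\phi(s)^2/s^2$ and to $1-\phi'(s)^2$. Then use Stein's identity $\mathbb E[\sqrt q\xi\,\phi(\sqrt q\xi)]=qa$ and the expansions
$$a=1-q+2q^2+O(q^3),\quad \frac{\mathbb E\phi^2}q=1-2q+\tfrac{17}3q^2+O(q^3),\quad\mathbb E\phi'^2=1-2q+7q^2+O(q^3).$$

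*Part (c).* Since $\phi'=1-\phi^2$,
$$Df(x)v=\frac{(1-a)v-\phi(x)^2\odot v}a-\frac{2a'}{a^2}\,\frac{\langle x,v\rangle}N\,\phi(x).$$
Put $v''=-(\phi(x)^2-\beta^2)_+\odot v/a$ and $\psi=\min(\phi^2,\beta^2)$. Applying (9) to $\psi^2/\beta^2$ gives $|\psi(x)\odot v|\le C(q+\beta^2\varpi)|v|$, which bounds $|v'|$.

The truncation changes $\bar\psi$ and $q\bar\psi'$ from $1-a$ and $-qa'$ by $O(q\varpi)$. So by (9) for $\psi$ and by (b), the leading terms of $P_Wv'$ cancel, and the remainder has the stated size.

*Part (d).* Let $v_{i,k}=(J^\top)^k\mathbf 1_i$. We show that, for $1\le k,k'\le k_*$ and $(i,k)\ne(i',k')$,
$$|P_Qv_{i,k}|^2\le Cm/N,\qquad|\langle v_{i,k},P_Qv_{i',k'}\rangle|\le Ck_*^2\sqrt m/N. \tag{10}$$
Since $k_*^3n_*\le\sqrt m$, Gershgorin's theorem for the Gram matrix of $(P_Qv_{i,k})_{k\le k_*,\,i\in S_k}$ then gives (d).

The vectors $v_{i,j},v_{i',j}$ with $j<k_*$ form a probe for $J^\top$. On their span, $J^\top$ changes inner products by at most $C\sqrt{k_*/N}$. Its responses to unit vectors have coordinates of at most that size. So distinct vectors among them are orthonormal up to errors $Ck_*^{3/2}N^{-1/2}$.

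Assume $k\ge k'$. Before running the forward probe, reveal $J^\top$ on the span $\mathcal K$ of those vectors with $j\le k-2$. Then $v=v_{i,k-1}$ is known, and $|P_{\mathcal K}v|\le Ck_*^2N^{-1/2}$. We have
$$\langle v_{i,k},e_t\rangle=\langle P_{\mathcal K}v,\xi_t\rangle+\langle P_{\mathcal K}^\perp v,\xi_t\rangle .$$
By (a), the first sequence has $\ell^2$ norm at most $Ck_*^2N^{-1/2}$. The second consists of fresh Gaussians of variance at most $2/N$. This proves the first bound in (10).

If $k>k'$, then $\langle v_{i',k'},e_t\rangle$ is known before $\xi_t$, and the Gaussian martingale inequality proves the second bound. If $k=k'$, decompose both factors and apply Bernstein's inequality to the i.i.d. products of their fresh parts. ∎

### B.5 Theorem 1(ii): growth above the threshold

Query $h_0,\dots,h_{L+1}$, and write $q_t=q(x_t)$ and $a_t=a(q_t)$.

*Step 1: the variance.* By Lemma 3,
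$$q_{t+1}=(1+O(\varpi))\,g\,\mathbb E\phi(\sqrt{q_t}\xi)^2. \tag{11}$$
For small $q_t$ this says $\log(q_{t+1}/q_t)=\nu-2q_t+O(q_t^2+\varpi)$. Here $\varpi=o(\nu)$, and $1/(2N)\le q_0\le2$ w.o.p. Hence $q_t\le C/(t+1)+C\nu$ for all $t\le L$. For $t\ge t_0:=\lceil\nu^{-1}\log^2N\rceil$ we have $q_t=(1+o(1))\nu/2$.

*Step 2: the scalar gain.* For $t\ge t_0$ put
$$r_t=\prod_{t_0\le s<t}\sqrt g\,a_s,\qquad F_t=f(x_t)/r_t,\qquad k_t=x_t/r_t+F_t\in Q .$$
By (1) and Lemma 3(b),
$$k_{t+1}=J_Qk_t+F_{t+1},\qquad|F_t|^2=(1+o(1))\tfrac{\nu^2}6|k_t|^2,\qquad|P_WF_t|=o(\nu^2)|k_t| .$$

Fix $\epsilon'>0$ and take $\kappa=(1+\epsilon')\nu^2/6\ge\kappa_0$. Use the norm $\|k\|_w^2=\sum_{t_0\le t\le L}(1+\kappa)^{t_0-t}|k_t|^2$. The spectrum of $J_Q$ lies inside $|z|^2=1+\kappa$, by Theorem 2(a) and Lemma 3(a). Plancherel's identity on this circle and Theorem 2(a) give
$$\|k\|_w\le(1+o(1))\kappa^{-1/2}\|F\|_w+C\kappa^{-1}\big(\|P_WF\|_w+|k_{t_0}|\big).$$
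The terms involving $F$ total at most $((1+\epsilon')^{-1/2}+o(1))\|k\|_w$, so they can be absorbed. Thus $|k_L|^2\le N^C(1+\kappa)^L$. Since $|x_L|\ge1$,
$$\sum_{t_0\le t<L}\log(ga_t^2)=\log r_L^2\ge-\kappa L-C\log N. \tag{12}$$

*Step 3: the tangent.* Take a unit vector $v_0\perp Q$. Let $v_{t+1}=\sqrt gD_tJv_t$, where $D_t=\operatorname{diag}\phi'(x_t)$. Continue the probe by querying $v_0,v_1,\dots$, and let $\iota_t$ be the distance of $v_t$ from the span of all earlier queries.

Then $Jv_t=w+\iota_t\xi'$, where $w$ is known and $\xi'$ is a fresh response. Let $\Pi$ project away from $D_tw$ and from all queries up to $v_t$. It has corank at most $m$ and is known before $\xi'$. So w.o.p.
$$\iota_{t+1}^2\ge g\iota_t^2|\Pi D_t\xi'|^2\ge g\iota_t^2\big(\tfrac1N\operatorname{tr}D_t^2-C\varpi^2\big).$$

Jensen's inequality gives $\frac1N\operatorname{tr}D_t^2\ge e^{-2q_t}$. The steps before $t_0$ therefore lower $\log\iota_t^2$ by only $O(\log^2N)$. After $t_0$, Lemma 3(b) gives
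$$\iota_{t+1}^2/\iota_t^2\ge ga_t^2\big(1+\nu^2/2-o(\nu^2)\big).$$
Combining this with (12) and $\nu^2L\ge N^{2\epsilon+2\delta}$,
$$2L\chi_L\ge\log\iota_L^2\ge\Big(\frac12-\frac{1+\epsilon'}6-o(1)\Big)\nu^2L .$$
Since $\epsilon'$ is arbitrary, (ii) follows. ∎

### B.6 Squeezing below the threshold

From now on $0\le\nu\le q_*:=N^{-1/4-\epsilon}$, and we work on $\Omega$.

Let $e_\lambda$ be a unit eigenvector for $\lambda$, and write its spectral projection as $v\mapsto\ell(v)e_\lambda$. Then $\ell(Jv)=\lambda\ell(v)$, and $|Pv|\le2|\ell(v)|$ for real $v$. Integrating $R$ over $|z-\lambda|=\eta/2$ gives $\|\ell\|\le KN^{1/4}$. For $v$ as in Theorem 2(c) it also gives
$$|\ell(v)|\le KN^{-1/4}|v|_*,\qquad|(I-P)R(z)v|\le KN^{1/4}|v|_*\quad(|z|=\rho e^{-\eta}). \tag{13}$$

We separate the scalar gain by using homogeneous coordinates $\mathbf y=(y,u)$, with $u>0$ and $x=\sqrt N\,y/u$. Thus $q=|y|^2/u^2$. With $\hat J=J/\rho$, the map
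$$\tilde\Phi(y,u)=\Big(\hat J\big(y+uf(x)/\sqrt N\big),\ \frac u{\sqrt g\,\rho\,a(q)}\Big)$$
is homogeneous of degree one and projects to $\Phi$.

Call $\mathbf y$ *computable* if $q\le4$ and $x$ is determined by a probe with $O(T)$ queries and lies in its space $W$.

**Proposition 1 (Squeezing).** *Let $\Delta_t=(d_t,s_t)$ be the difference of the orbits of two computable points, and put $c_t=e^{-i\omega t}\ell(d_t)$. W.o.p. on $\Omega$, uniformly over positive rescalings of the two points and over $0\le r\le n\le4T$,*
$$|\Delta_n|\le N^3\big(|c_n|+e^{-\eta n}|\Delta_0|\big), \tag{14}$$
$$|c_n-c_r|\le N^{-\epsilon/20}\Big(|c_r|+e^{-\eta r}\big(|\Delta_0|+N|(I-P)d_0|\big)\Big). \tag{15}$$
*In particular $|\Delta_n|\le N^C|\Delta_0|$. The same holds for tangent vectors along a computable orbit, uniformly over $\Delta_0$ in a subspace of $W\times\mathbb R$ of bounded dimension determined by the probe.*

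*Proof.* Extend the probe to follow the orbits, querying every state and every force separately. We treat differences. For tangents, the same formulas hold with the two base points equal.

Fix $n$, and for any sequence write $\|d\|_w^2=\sum_{t\le n}e^{2\eta t}|d_t|^2$. Let $\|\cdot\|_{w*}$ be the same norm with $|\cdot|_*$. Put
$$\tilde d_t=s_t\,\frac{y_t+y_t'}{u_t+u_t'},\qquad\bar d_t=|d_t|+|\tilde d_t| .$$

*Step 1: the force.* We have $d_{t+1}=\hat J(d_t+F_t)$, where $F=(uf(x)-u'f(x'))/\sqrt N$. By symmetry assume $u\ge u'$ at the time considered, and put $e=sy/u$. Then
$$F=\int_0^1Df(rx)\,e\,dr+\int_0^1Df(x'+r(x-x'))\,(d-e)\,dr,\qquad d-e=\frac{u+u'}{2u}(d-\tilde d). \tag{16}$$
So $e$ and $d-e$ are combinations of $d$ and $\tilde d$ with coefficients of modulus at most $1$.

By (11), both orbits satisfy $q_t\le C(\frac1{t+1}+\varpi)$. Lemma 3(c) with $\beta=1$ then gives
$$|F_t|+\varpi^{-1}|P_WF_t|\le C\big(\tfrac1{t+1}+\varpi\big)\bar d_t. \tag{17}$$

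*Step 2: the scalar coordinate.* For small $q$, the function $u/a(q)$ has $u$-derivative in $[0,1-q/2]$ and $y$-gradient of norm at most $3\sqrt q$. Let $\bar q_t$ be the average of $q$ over the segment from $\mathbf y_t'$ to $\mathbf y_t$. Then
$$\sqrt g\rho\,|s_{t+1}|\le(1-\bar q_t/2)|s_t|+3\sqrt{\bar q_t}\,|d_t| .$$
By convexity of the square, $g\rho^2s_{t+1}^2\le(1-\bar q_t/2)s_t^2+18|d_t|^2$.

The value of $q$ at the midpoint is at most $4\bar q_t$, so $|\tilde d_t|^2\le4\bar q_ts_t^2$. Also $g\rho^2\ge e^{2\eta}$. The $O(1)$ steps before $q$ becomes small cost only a constant factor. Summing over $t$,
$$e^{\eta n}|s_n|+\|\bar d\|_w\le C(\|d\|_w+|s_0|). \tag{18}$$

*Step 3: the first $t_1=\lfloor N^{0.3}\rfloor$ steps.* Put
$$M_t^2=s_0^2+\max_{r\le t}|d_r|^2,\qquad\alpha_t=\tfrac1{t+1}+N^{-0.21}.$$
For $t\le t_1$, (18) gives $s_t^2\le C(t+1)M_t^2$. Hence $\bar d_t^{\,2}\le C(1+\varpi t)M_t^2$, and the right side of (17) is at most $C\alpha_tM_t$. For any $v\in W$ it follows that
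$$|J_Q(v+F_t)|^2\le(1+C\varpi)\big(|v|^2+C\varpi\alpha_tM_t|v|+C\alpha_t^2M_t^2\big). \tag{19}$$

Cut time into blocks of length about $N^{0.2}$. On the first block, (19) and Gronwall's inequality give $M_t\le CM_0$.

For $j\ge1$, start from $v=0$ and apply only the forces of the $j$-th later block. By (19), the response within that block is at most $C(N^{-0.1}/j+N^{-0.11})M_{t_1}$. By Theorem 2(b), later propagation multiplies it by at most $6$. The $O(N^{0.1})$ blocks therefore contribute $o(1)M_{t_1}$ in total, and
$$M_{t_1}\le CM_0,\qquad\|F\,1_{t\le t_1}\|_{w*}\le K|\Delta_0|. \tag{20}$$

The same argument applies to $y$ itself, started at any time $t\ge1/\varpi$. It gives $|y_{t+k}|\le C|y_t|$ for $k\le t_1$. Since $\log(g\rho^2)\le2q_*$ and $a(q)^2\le e^{-q}$ for small $q$,
$$q_{t+k}\le Cq_t\exp\sum_{r=t}^{t+k-1}(2q_*-q_r).$$
So $q$ falls below $3q_*$ within $O(q_*^{-1}\log N)=o(t_1)$ steps. Each later excursion above $3q_*$ lasts $O(1/q_*)$ steps and has height $O(q_*)$. Hence $q_t\le Cq_*$ for all $t\ge t_1/2$ under consideration.

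*Step 4: later steps.* Take $\beta=N^{-\epsilon/4}$. For $t_1<t\le n$ let
$$S_t=\{i:\max(|x_{t,i}|,|x'_{t,i}|)>\beta\}.$$
By Lemma 3(a), $|S_t|\le C\varpi^2Nq_*/\beta^2\le n_*$. By (16) and Lemma 3(a, c),
$$|F_t|_*\le K\big(N^{-1/4-\epsilon/2}\bar d_t+|P_{S_t}d_t|+|P_{S_t}\tilde d_t|\big).$$

We bound the last two terms on average over time. For $t\ge t_1/2$, both $v=d$ and $v=\tilde d$ satisfy
$$v_{t+1}=\hat J(v_t+E_t),\qquad v_t,E_t\in Q,\qquad|E_t|\le C\varpi\bar d_t .$$
For $d$ this is (17). For $\tilde d$, the derivatives in Step 2 give
$$\frac{s_{t+1}}{u_{t+1}+u'_{t+1}}=\frac{(1+O(\varpi))s_t+O(\sqrt\varpi|d_t|)}{u_t+u_t'} .$$
The force acting on $y+y'$ is $O(\varpi(|y|+|y'|))$. The claim follows because $|y|+|y'|$ is at most both $|y+y'|+|d|$ and $\sqrt\varpi(u+u')$.

By Lemma 3(d), for each $1\le k\le k_*$,
$$|P_{S_t}v_t|\le|P_{S_t}J^kv_{t-k}|+\varpi\sum_{j=1}^{k_*}|E_{t-j}| .$$
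Square this, average over $k$, and sum over $t$ with the weights. Apply Lemma 3(d) once more to each vector $v_{t-k}$. The result is at most $C(\varpi^2/k_*+\varpi^4k_*^2)\|\bar d\|_w^2$. With $\varsigma=N^{-\epsilon/16}$ we conclude that
$$\|F\,1_{t>t_1}\|_{w*}\le K\varsigma N^{-1/4}\|\bar d\|_w. \tag{21}$$

*Step 5: closing the loop.* Set the forces to zero from time $n$ on, and let $\hat F(z)=\sum_tz^{-t}\rho^tF_t$. On $|z|=\rho e^{-\eta}$,
$$\sum_tz^{-t}\rho^t(I-P)d_t=zR(z)(I-P)d_0+J(I-P)R(z)\hat F(z).$$
The vectors $\rho^tF_t$ do not involve $\rho$, so the probe determines them. For fixed $z$ and $n$, as the rescalings vary, $\hat F(z)$ stays in a subspace of bounded dimension. So (13) applies to it on a deterministic $N^{-10}$-net of values of $z$, and the discretization error is negligible.

Put $E_*=N|(I-P)d_0|+N^{1/4}|\Delta_0|$. Plancherel's identity, (20) and (21) give
$$\|(I-P)d\|_w\le K\varsigma\|\bar d\|_w+KE_* .$$
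For small $\delta$ we have $K\varsigma\to0$. By (18) and $|Pd_t|\le2|c_t|$,
$$\|\bar d\|_w\le C\|c\|_w+KE_*. \tag{22}$$

Next, $|c_{t+1}-c_t|=|\ell(F_t)|$. By (13) and (20)–(22),
$$\|\ell(F)1_{t>t_1}\|_w\le K\varsigma\eta\,(\|c\|_w+E_*),\qquad\sum_{t\le t_1}|\ell(F_t)|\le KN^{-0.1}|\Delta_0|\le\varsigma\eta^{1/2}E_*. \tag{23}$$
Sum the increments backward from $n$ and use Young's inequality:
$$\|c\|_w\le C\eta^{-1/2}e^{\eta n}|c_n|+C\eta^{-1}\|\ell(F)1_{t>t_1}\|_w+E_* .$$
By (23) the middle term can be absorbed, so $\|c\|_w\le C\eta^{-1/2}e^{\eta n}|c_n|+CE_*$. With (18) and (22), this proves (14).

For $0\le n-r\le1/\eta$, Cauchy–Schwarz and (23) now give
$$|c_n-c_r|\le K\varsigma\big(|c_n|+N^{-1/4}e^{-\eta n}E_*\big).$$
Chaining $O(N^\delta)$ such intervals proves (15). ∎

### B.7 Theorem 1(i): infinite depth

Put $\Psi=\tilde\Phi^T$ and $\mathsf c_k(\mathbf y)=e^{-i\omega kT}\ell(\Psi^k\mathbf y)$, where $\ell$ acts on the first component.

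*Step 1: reference orbits.* Let the columns of $O$ be an orthonormal basis of the span of $J^T\mathbf 1_1$ and $J^T\mathbf 1_2$. Cauchy's formula gives $\|\hat J^T(I-P)\|\le N^Ce^{-\eta T}$. With Lemma 1(b),
$$\|(I-P)O\|\le\tau,\qquad|\ell(O\alpha)|\ge|\alpha|/3\quad(\alpha\in\mathbb R^2).$$

For $\alpha\ne0$ let $\mathbf p(\alpha)=(O\alpha,|\alpha|)$. A *reference point* is a point $\tilde\Phi^j\mathbf p(\alpha)$ with $j\le4T$ and $\alpha/|\alpha|$ in a fixed $\tau$-net of the circle. Reference points are computable. By a union bound, Proposition 1 holds for all pairs of them. It also holds for tangents at them in the span of any three of the basis vectors $(J\mathbf 1_i,0)$, $(0,1)$.

Apply (15) to the pair $(2\mathbf p,\mathbf p)$. For $n\le4T$,
$$|e^{-i\omega n}\ell(\tilde\Phi^n\mathbf p(\alpha))-\ell(O\alpha)|\le o(1)|\ell(O\alpha)|. \tag{24}$$
So reference orbits have norm between $N^{-C}|\alpha|$ and $N^C|\alpha|$.

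*Step 2: all tangent directions.* By linearity and $\|J^{-1}\|\le N^3$, we have $\|D\tilde\Phi^n\|\le N^C$ at reference points for $n\le4T$.

Among the basis vectors, choose two whose values of $c_T\in\mathbb C$ span the largest area. If all areas vanish, include one with the largest $|c_T|$. By Cramer's rule, every basis vector differs from a combination of these two, with coefficients of modulus at most $1$, by a vector with $c_T=0$.

For that vector, (14) and (15) bound $\Delta_T$ and $c_{2T}$ by $N^Ce^{-\eta T}$. Consequently every tangent vector at a reference point satisfies, with $\tau_1=\tau$,
$$|\Delta_T|\le N^3|c_T|+\tau_1|\Delta_0|,\qquad|c_{2T}-c_T|\le\tfrac1{20}|c_T|+\tau_1|\Delta_0|,\qquad|c_T|\le N^C|\Delta_0|. \tag{25}$$

*Step 3: a neighbourhood.* On $\{q\le5\}$, the second derivatives of $\tilde\Phi$ are at most $N^C/|\mathbf y|$. Take a point at relative distance $r\le\tau^{1/5}$ from a reference point $\tilde\Phi^j\mathbf p$. Variation of constants and induction show that, for $j+n\le4T$, its $n$-th iterate stays within relative distance $N^Cr$ of the reference orbit. The derivatives $D\tilde\Phi^n$ at the two points differ by at most $N^Cr$.

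In particular (24) holds for all $\alpha$. For $k\le4$, the homogeneous map $\alpha\mapsto\mathsf c_k(\mathbf p(\alpha))$ therefore has winding number $\pm1$ and is onto $\mathbb C\setminus\{0\}$.

Define the cones
$$\mathcal M=\{\Psi\mathbf p(\alpha):\alpha\ne0\},\qquad\mathcal U=\{\mathbf y\neq0:\operatorname{dist}(\mathbf y,\mathcal M)\le\tau^{1/2}|\mathbf y|\}.$$
On $\mathcal U$ we have $|\mathsf c_1(\mathbf y)|\ge N^{-C}|\mathbf y|$.

We claim that (25) holds with $\tau_1=\tau^{1/5}$ for every pair $\mathbf y,\mathbf y'\in\mathcal U$. Assume $|\mathbf y|\ge|\mathbf y'|$. If $|\Delta_0|\le\tau^{1/4}|\mathbf y|$, linearize at a nearby reference point. Otherwise replace both points by nearby reference points and use Proposition 1. In either case the error is at most $N^C\tau^{1/4}|\Delta_0|$.

*Step 4: capture and trapping.* Let $\mathbf y$ be a point for which Proposition 1 holds against all reference points, and suppose $|\mathsf c_1(\mathbf y)|\ge N^{-C}|\mathbf y|$. Choose $\alpha$ with $\mathsf c_1(\mathbf p(\alpha))=\mathsf c_1(\mathbf y)$ and round it to the net. By (14),
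$$\operatorname{dist}(\Psi\mathbf y,\mathcal M)\le N^C\tau|\Psi\mathbf y|. \tag{26}$$
Taking $\mathbf y=\tilde\Phi^j\mathbf p$ shows that $\tilde\Phi^j\mathcal M$ lies within relative distance $N^C\tau$ of $\mathcal M$ for $j\le T$.

Now let $\mathbf y\in\mathcal U$, and let $\Psi\mathbf p'$ be a reference point within $2\tau^{1/2}|\mathbf y|$ of it. Choose $\mathbf y''=\Psi\mathbf p(\alpha)$ with $\mathsf c_1(\mathbf y'')=\mathsf c_1(\mathbf y)$.

The pair $(\mathbf p',\mathbf p(\alpha))$ has $|c_{2T}|\le N^C\tau^{1/2}|\mathbf y|$. After rounding $\alpha$, (15) and (14) give $|\mathbf y-\mathbf y''|\le N^C\tau^{1/2}|\mathbf y|$. Then (25) gives
$$|\Psi\mathbf y-\Psi\mathbf y''|\le N^C\tau^{7/10}|\mathbf y| .$$
Hence $\tilde\Phi^j\Psi\,\mathcal U$ lies in the interior of $\mathcal U$ for $0\le j\le T$.

*Step 5: the closed curve.* Let $\mathcal V$ be the projection of $\mathcal U$ to $x$-space. It is compact, and $\Phi^T\mathcal V\subset\operatorname{int}\mathcal V$. On $\mathcal V$ define
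$$\Theta=\mathsf c_1/|\mathsf c_1|,\qquad\varrho(x,x')=|\Theta(x)-\Theta(x')| .$$
Applying (25) to $(2\mathbf y,\mathbf y)$ gives $|\mathsf c_2-\mathsf c_1|\le|\mathsf c_1|/10$ on $\mathcal U$.

Apply (25) next to the lifts of $x,x'$ with $|\mathsf c_1|=1$, and then to those with $|\mathsf c_2|=1$. In both cases $|\Delta_0|\le N^C|x-x'|$. For a constant $A$ we obtain
$$|\Phi^Tx-\Phi^Tx'|\le N^A\varrho(x,x')+\tau^{1/6}|x-x'|, \tag{27}$$
$$\varrho(\Phi^Tx,\Phi^Tx')\ge\tfrac12\varrho(x,x')-\tau^{1/6}|x-x'|. \tag{28}$$
Call a pair *horizontal* if $|x-x'|\le4N^A\varrho(x,x')$. By (27) and (28), $\Phi^T$ maps horizontal pairs to horizontal pairs, and it at least halves the distance of every other pair.

Let $\mathcal C=\bigcap_k\Phi^{kT}\mathcal V$. Since $\Phi$ is injective, $\Phi^T$ is a bijection of $\mathcal C$. Suppose two distinct points of $\mathcal C$ had the same value of $\Theta$. They and all their preimages would form non-horizontal pairs. Their distance would then double at each backward step, which is impossible in a compact set. So $\Theta$ is injective on $\mathcal C$.

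The loop $\alpha\mapsto\Psi\mathbf p(\alpha)$ has $\Theta$-degree $\pm1$, and the bound $|\mathsf c_2-\mathsf c_1|\le|\mathsf c_1|/10$ preserves this degree under iteration. By compactness, $\Theta$ maps $\mathcal C$ onto the circle. Hence $\mathcal C$ is a simple closed curve.

The set $\Phi(\mathcal C)$ lies in $\mathcal V$ by Step 4 and is invariant under $\Phi^T$, so it lies in $\mathcal C$. It equals $\mathcal C$ because $\Phi^T$ is onto. Since the sets $\Phi^{kT}\mathcal V$ are nested and compact, every orbit that enters $\mathcal V$ converges to $\mathcal C$.

*Step 6: the exponent.* Take a line segment in the interior of $\mathcal V$, with unit direction $v$. At a point of the segment write $v_k=D\Phi^{kT}v$. If $|v_k|\ge4N^A|D\Theta\,v_k|$ for all $k$, then $v_k\to0$ by (27).

Otherwise the point has a neighbourhood $I$ in the segment all of whose pairs are horizontal from some iterate on. For those $k$, the map $\Theta\circ\Phi^{kT}$ is injective on $I$, so
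$$\int_I|D\Phi^{kT}v|\le8\pi N^A .$$
By Markov's inequality and the Borel–Cantelli lemma, $|v_k|=O(k^2)$ almost everywhere on $I$.

Countably many such intervals suffice. Fubini's theorem in each coordinate direction then gives $\|D\Phi^t(x)\|=O(t^2)$ for almost every $x$ in the interior of $\mathcal V$.

*Step 7: a random input is captured.* Let $o_1$ be the first column of $O$. For $0\le j<N$ put
$$h^{(j)}=h_0+jN^{-2}o_1,\qquad\mathbf y^{(j)}=(\sqrt gJh^{(j)},\sqrt N).$$
These points are computable w.o.p. Their differences are multiples of $(Jo_1,0)$, so (15) with $r=0$ gives
$$|\mathsf c_1(\mathbf y^{(j)})-\mathsf c_1(\mathbf y^{(j')})|\ge N^{-2}/4\qquad(j\ne j').$$
Thus at most one $j$ has $|\mathsf c_1(\mathbf y^{(j)})|<N^{-2}/8$.

Given $J$, the law of each $h^{(j)}$ is within $N^{-1}/\sigma\le N^{-1/2}$ of the law of $h_0$ in total variation. Averaging over $j$ shows that $|\mathsf c_1(\mathbf y^{(0)})|\ge N^{-2}/8$ with probability tending to one.

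By (26), $x_T$ then lies in the interior of $\mathcal V$, so the orbit converges to $\mathcal C$. Given $J$, the point $x_T$ has a density. It therefore avoids the null set of Step 6, and $\|\partial h_t/\partial h_0\|=O(t^2)$.

Finally, apply (27) to $x_T$ and the point of $\mathcal C$ with the same value of $\Theta$. This gives $\operatorname{dist}(x_L,\mathcal C)\le\tau^{1/7}$. By (15), $u_n\ge N^{-C}$ for $T\le n\le2T$. The tangent form of Proposition 1 at $\mathbf y^{(0)}$ then gives $\|\partial h_L/\partial h_0\|\le N^C$. ∎
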